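# Bounding the Distance to Unsafe Sets at a Fixed State Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite hierarchy of Miller and Sznaier bounds the distance between the trajectories of a polynomial system and an unsafe set. Its costliest block involves $2n$ state variables and grows with the relaxation order. We show that this growth is generically unnecessary. The state degree can be fixed, and raising the degree in time alone gives geometric convergence, at a ratio controlled by the complex-time singularities of the closest trajectories. Accuracy $\epsilon$ then needs matrices of size $O(\log(1/\epsilon))$. Among nondegenerate instances, the state degree can be fixed if and only if no trajectory attains the minimum distance with two different costates. Otherwise the original hierarchy has error $\Omega(d^{-4})$ at order $d$. A planar example shows that the geometric rate is optimal up to a factor of two in the exponent.

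## 1 Introduction

The clearance of a system from an obstacle $X_u$ is the smallest distance that any of its trajectories attains. Let $x(t\mid\xi)$ solve $\dot x=f(t,x)$ with $x(0)=\xi$. For a state set $X\subset\mathbb R^n$, an initial set $X_0\subset X$ and a cost $c$, the clearance is

$$
\begin{aligned}
P^*=\min_{t,\xi,y}\ &F(t,\xi,y):=c(x(t\mid\xi),y)\\
&t\in[0,T],\quad \xi\in X_0,\quad y\in X_u,\quad x(s\mid\xi)\in X\ \ \forall s\in[0,t].
\end{aligned}\tag{1}
$$

Miller and Sznaier [1] certify $\gamma\le P^*$ through functions $v(t,x)$ and $w(x)$ such that

$$
v(0,\cdot)\ge\gamma\ \text{ on }X_0,\qquad c\ge w\ \text{ on }X\times X_u,\qquad w\ge v,\ \ \mathcal L_fv\ge0\ \text{ on }[0,T]\times X,\tag{2}
$$

where $\mathcal L_fv=\partial_tv+f\cdot\nabla_xv$. Replacing the inequalities by Sum of Squares (SOS) constraints of total degree $2d$ gives a convergent sequence of Semidefinite Programs (SDPs). The transport constraint $c\ge w$ needs a matrix of size $\binom{2n+d}{d}$. Several constructions in [1] reduce matrix sizes by lowering the number of variables per block. This paper asks whether the degree in the state variables has to grow at all.

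Prior convergence results for such programs raise all degrees together. Convergence without a rate is proved in [2] for peak estimation and in [1] for distance estimation. For optimal control, Korda, Henrion and Jones [3] obtained the rate $O(1/\log\log d)$, which Schlosser, Tacchi and Lazarev [4] improved to an algebraic rate under further assumptions. Henrion, Ibrahim and Magron [5] recently gave exact certificates of strict positivity along a single trajectory.

Static polynomial optimization is better understood. Marshall [6] and Nie [7] proved finite convergence when all minimizers are nondegenerate, and Bach and Rudi [8] proved an exponential rate for trigonometric polynomials. Burgdorf, Scheiderer and Schweighofer [9] treated algebraic zero sets of positive dimension. These results do not cover (2), because an optimal $\mathcal L_fv$ vanishes along a trajectory, which is usually a transcendental curve.

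Certificates of fixed state degree with time-varying coefficients are used to compute funnels [10], and they lead to time-varying SDPs in the sense of Ahmadi and El Khadir [11]. We know of no earlier result on when this restriction is lossless for (1).

The contributions of this paper are:

- An exact SOS certificate for $P^*$ that is polynomial in the state and analytic in time
- Geometric convergence at a fixed state degree, and hence for the hierarchy of [1]
- A necessary and sufficient condition for both properties among nondegenerate instances, with a proof that it holds generically
- Exponential lower bounds on the error of both hierarchies

Section 2 collects preliminaries, and Section 3 states the program and the main theorem. Section 4 constructs the exact certificate, which Section 5 truncates. Section 6 proves the converse. Section 7 gives examples, Section 8 treats generic instances and peak estimation, and Section 9 concludes. Appendix A proves the Positivstellensatz used in Section 4.

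## 2 Preliminaries

### 2.1 Notation and Sums of Squares

The letters $C$ and $\kappa$ denote positive constants that may depend on the instance and change between lines. For $\mathbb K=\{u\mid g_i(u)\ge0\}$, the set $\Sigma[\mathbb K]$ consists of all $\sigma_0+\sum_i\sigma_ig_i$ with SOS polynomials $\sigma_i$. In the subset $\Sigma_k[\mathbb K]$, each term has degree at most $2k$. The set $\mathbb K$ is Archimedean if $C-|u|^2\in\Sigma[\mathbb K]$ for some $C$.

The interval $[0,T]$ is described by $\tau(t)=t(T-t)\ge0$. Note that $T(T-t)=(T-t)^2+\tau$. We use the following known facts.

- **F1** (Finsler). If a symmetric matrix $M$ is positive definite on the kernel of $M'\succeq0$, then $M+NM'\succ0$ for large $N$.
- **F2** (Scherer and Hol [12]). A symmetric polynomial matrix that is positive definite on an Archimedean $\mathbb K$ equals $H_0^\top H_0+\sum_ig_iH_i^\top H_i$ for polynomial matrices $H_i$.
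- **F3** ([13]). A symmetric univariate polynomial matrix of degree at most $2\ell$ that is positive semidefinite on $\mathbb R$ equals $H^\top H$ with $\deg H\le\ell$.
- **F4** (Markov–Lukács). A polynomial that is nonnegative on $[0,T]$ equals $\sigma+\tau\sigma'$ with $\sigma,\sigma'$ SOS.

### 2.2 Nondegenerate Minimizers

A point $u^*\in\mathbb K$ is a *nondegenerate minimizer* of a smooth function $p$ if:

1. the gradients of the constraints active at $u^*$ are linearly independent;
2. $\nabla p(u^*)=\sum_{\text{active}}\mu_i\nabla g_i(u^*)$ with all $\mu_i>0$;
3. $p(u)\ge p(u^*)+\kappa|u-u^*|^2$ for $u\in\mathbb K$ near $u^*$.

Given conditions 1 and 2, condition 3 is equivalent to positive definiteness of the Hessian of $p-\sum\mu_ig_i$ on the tangent space of the active constraints. By F1, for all large $N$,

$$
p-\sum_{\text{active}}(\mu_ig_i-Ng_i^2)\quad\text{has zero gradient and positive definite Hessian at }u^*.\tag{3}
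$$

Each subtracted term is nonnegative on $\mathbb K$ near $u^*$.

- **F5** (Marshall [6], Nie [7]). Let a polynomial $p$ be nonnegative on an Archimedean $\mathbb K$. If every zero of $p$ in $\mathbb K$ is a nondegenerate minimizer, then $p\in\Sigma[\mathbb K]$.

### 2.3 Chebyshev Series

Let $\mathsf T_j$ be the Chebyshev polynomials rescaled to $[0,T]$. For $\rho>1$, let $E_\rho\subset\mathbb C$ be the open ellipse with foci $0,T$ whose semiaxes sum to $\rho T/2$, and put $E_\infty=\mathbb C$. A function holomorphic on $E_{\rho'}$ has Chebyshev coefficients $O(\rho^{-j})$ for every $1<\rho<\rho'$ [14].

We write $\|p\|_1$ for the sum of the absolute values of the coefficients of $p(t,x)$ in the basis $\mathsf T_j(t)x^\alpha$. This norm is submultiplicative, and $\|\mathsf T_j'\|_1=O(j^2)$.

## 3 Fixed State Degree Program

Write $g_i^X,g_i^0,g_i^U$ for the constraints of $X,X_0,X_u$, and put $K=[0,T]\times X$. Let $\Sigma_{k,d}\subset\Sigma[K]$ consist of the certificates in which each term has degree at most $2k$ in $x$ and at most $2d$ in $t$. For $v,w$ obeying the same degree bounds, define

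$$
\begin{aligned}
\gamma_{k,d}=\sup\ &\gamma\\
&v(0,\cdot)-\gamma\in\Sigma_k[X_0],&&c-w\in\Sigma_k[X\times X_u],\\
&w-v\in\Sigma_{k,d},&&\mathcal L_fv\in\Sigma_{k,d}.
\end{aligned}\tag{4}
$$

Let $\gamma_d$ be the value of the order-$d$ SOS program of [1]. That program bounds total degrees by $2d$, except that $\mathcal L_fv$ is certified at order $\tilde d=d+\lceil\deg f/2\rceil-1$. Thus $\gamma_{k,d}\le\gamma_{k+d+1}\le P^*$.

**Problem 1.** Determine when there is a $k$ with $\lim_{d\to\infty}\gamma_{k,d}=P^*$, and find the rate of convergence.

A *closest approach* is a minimizer $(t^*,\xi^*,y^*)$ of (1), and $x^*(t)=x(t\mid\xi^*)$ is a *closest trajectory*. The *costate* of the closest approach solves

$$
\dot\lambda=-\partial_xf(t,x^*(t))^\top\lambda,\qquad\lambda(t^*)=\nabla_xc(x^*(t^*),y^*).
$$

In particular, $\lambda(0)=\nabla_\xi F(t^*,\xi^*,y^*)$.

We call an instance **coherent** if closest approaches with the same initial point have the same costate. An instance with a unique closest approach is coherent.

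### 3.1 Assumptions

- **A1** The functions $f,c$ are polynomial, and $X,X_0,X_u$ are nonempty and Archimedean.
- **A2** The map $y\mapsto\nabla_xc(x,y)$ is injective for every $x$.
- **A3** Every closest trajectory exists on $[0,T]$, and all $g_i^X$ are positive along it.
- **A4** Every closest approach is a nondegenerate minimizer of $F$ on $[0,T]\times X_0\times X_u$.

A2 holds for $\|x-y\|_p^p$ with $p$ even. A3 restricts only the closest trajectories. Others may leave $X$, return to it, or blow up.

By compactness and A4, there are finitely many closest approaches. Let $\xi_1,\dots,\xi_J$ be their distinct initial points, and put $x_j(t)=x(t\mid\xi_j)$. Let $\rho_*\in(1,\infty]$ be the largest value for which every $x_j$ extends holomorphically to $E_{\rho_*}$.

### 3.2 Main Result

**Theorem 3.1.** *Assume A1–A4.*

1. *If the instance is coherent, then there is a $k$ such that, for every $1<\rho<\rho_*$,*
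$$P^*-\gamma_{k,d}=O(\rho^{-2d})\qquad\text{and}\qquad P^*-\gamma_d=O(\rho^{-2d}).$$
*One polynomial $w$, with one certificate for $c-w$, serves for all large $d$.*

2. *If the instance is not coherent, then for all $k,d\ge1$,*
$$P^*-\gamma_{k,d}\ge\kappa k^{-4}\qquad\text{and}\qquad P^*-\gamma_d\ge\kappa d^{-4}.$$

*Proof.* See Section 5.1 for part 1 and Section 6 for part 2. ∎

**Remark 1.** Under A1–A4, the original hierarchy has no intermediate regime. If its error is $o(d^{-4})$, then its error is geometric and the state degree can be fixed.

## 4 Exact Certificates

This section assumes A1–A4 and coherence, so each $x_j$ has a single costate $\lambda_j$.

### 4.1 Analytic Coefficients

Let $\mathcal A$ be the ring of holomorphic functions on $E_{\rho_*}$ that are real at real points, and let $\mathcal R=\mathcal A[x]$. The entries of $x_j$ lie in $\mathcal A$. So do those of $\lambda_j$, which solves a linear equation with holomorphic coefficients on a simply connected domain.

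Let $I_j\subset\mathcal R$ be the ideal generated by the entries of $x-x_j(t)$. These ideals are pairwise comaximal. Indeed, for $i\ne j$, uniqueness of solutions shows that the entries of $x_i-x_j$ have no common zero in $E_{\rho_*}$. Finitely generated ideals of holomorphic functions are principal [15, Theorem 15.15], so $h\cdot(x_i-x_j)=1$ for a holomorphic vector $h$. Averaging $h(t)$ with $\overline{h(\bar t)}$ puts its entries in $\mathcal A$.

Define $r(t,x)=\min_j|x-x_j(t)|$. Let $\mathcal Q$ be the cone of finite sums of terms $aq^2$ and $g_i^Xq^2$, where $q\in\mathcal R$ and $a\in\mathcal A$ is nonnegative on $[0,T]$.

**Theorem 4.1.** *A function $p\in\mathcal R$ belongs to $\mathcal Q$ in either of these cases:*

1. *$p\ge0$ on $K$, and every zero of $p$ in $K$ is a nondegenerate minimizer;*
2. *$p\ge\kappa r^2$ on $K$, and $p(t,x_j(t))=0$ for all $t$ and $j$.*

*Proof.* See Appendix A. ∎

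### 4.2 Transport Function

Multiply $f$ by a smooth cutoff in $x$ that equals $1$ near $X$ and is supported in a closed ball $B$. Let $\phi_t$ be the flow of the resulting field from time $0$. Each $\phi_t$ is a diffeomorphism that preserves $B$. Choose a smooth $\chi\ge0$ with zero set $X$, and define

$$\Pi(t,\xi)=\int_0^t\chi(\phi_s(\xi))\,ds.$$

A pair $(t,\xi)\in[0,T]\times X_0$ is admissible in (1) exactly when $\Pi(t,\xi)=0$. By A3, $\Pi$ vanishes for all $t\in[0,T]$ when $\xi$ is near some $\xi_j$. Let $S$ be the set of pairs $(t^*,\xi^*)$ occurring in closest approaches.

**Lemma 4.1.** *There are a polynomial $w(x)$ and a constant $\Lambda\ge0$ such that:*

1. *$c-w\in\Sigma[X\times X_u]$;*
2. *$\nabla w(x_j(t^*))=\lambda_j(t^*)$ for every $(t^*,\xi_j)\in S$;*
3. *the function $G(t,\xi)=w(\phi_t(\xi))+\Lambda\Pi(t,\xi)$ has minimum $P^*$ on $[0,T]\times X_0$, and its minimizers are the points of $S$, all nondegenerate.*

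*Proof.* Put $D(x)=\min_{y\in X_u}c(x,y)$ and $S_p=\{\phi_{t^*}(\xi^*)\mid(t^*,\xi^*)\in S\}$.

*Regularity of $D$.* Let $x_p=\phi_{t^*}(\xi^*)\in S_p$. Every minimizer of $c(x_p,\cdot)$ on $X_u$ completes $(t^*,\xi^*)$ to a closest approach. Coherence and A2 show that this minimizer $y^*$ is unique. It is nondegenerate by A4.

The implicit function theorem, applied to the optimality conditions as in [16], gives a smooth stationary point $y(x)$ for $x$ near $x_p$. It has the same active constraints and smooth positive multipliers. The function (3) formed with these multipliers is uniformly strongly convex in $y$ near $y^*$, and it is stationary at $y(x)$. For $x$ near $x_p$, all minimizers of $c(x,\cdot)$ are near $y^*$. Hence $D(x)=c(x,y(x))$ is smooth near $x_p$, and

$$c(x,y)-D(x)\ge\kappa|y-y(x)|^2\qquad\text{for }(x,y)\text{ near }(x_p,y^*),\ y\in X_u.\tag{5}$$

Also $\nabla D(x_p)=\nabla_xc(x_p,y^*)$, since $c(\cdot,y^*)-D\ge0$ vanishes at $x_p$.

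*Choice of $w$.* Let $\omega(x)=\prod_{x_p\in S_p}|x-x_p|^2$. Choose a polynomial $w_0$ that agrees with $D$ to second order on $S_p$. The quotient $(D-w_0)/\omega$ extends continuously to $B$. Approximate it within $\delta>0$ by a polynomial $h$, and set $w=w_0+\omega(h-2\delta)$. Then

$$\delta\omega\le D-w\le3\delta\omega\qquad\text{on }B.\tag{6}$$

This proves part 2. By (5) and (6), the polynomial $c-w$ is nonnegative on $X\times X_u$, and its zeros $(x_p,y^*)$ are nondegenerate. F5 gives part 1.

*Choice of $\delta$ and $\Lambda$.* At a point of $S$, the function $w(\phi_t(\xi))$ has value $P^*$ and gradient $\nabla_{(t,\xi)}F$. By A4, there is a relatively open neighborhood $U$ of $S$ in $[0,T]\times X_0$ on which $\Pi=0$ and

$$D(\phi_t(\xi))\ge P^*+\kappa\operatorname{dist}((t,\xi),S)^2,\qquad\omega(\phi_t(\xi))\le C\operatorname{dist}((t,\xi),S)^2.$$

On the compact set of admissible pairs outside $U$, we have $D(\phi_t(\xi))\ge P^*+\kappa$. None of these bounds depends on $\delta$. For small $\delta$, (6) therefore gives quadratic growth of $w(\phi_t(\xi))$ on $U$, and $w(\phi_t(\xi))>P^*$ at all other zeros of $\Pi$. By compactness, a large $\Lambda$ makes $G>P^*$ outside $U$. ∎

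### 4.3 Auxiliary Function

Let $\hat S=\{(t^*,\phi_{t^*}(\xi^*))\mid(t^*,\xi^*)\in S\}$.

**Lemma 4.2.** *There is a smooth function $\hat v$ such that*

$$\hat v(t,x_j(t))=P^*,\qquad\nabla_x\hat v(t,x_j(t))=\lambda_j(t)\qquad\text{for all }j\text{ and }t\in[0,T],\tag{7}$$

*and*

$$
\begin{aligned}
\hat v(0,\cdot)-P^*&\ge\kappa\, r(0,\cdot)^2&&\text{on }X_0,\\
w-\hat v&\ge\kappa\operatorname{dist}(\cdot,\hat S)^2&&\text{on }K,\\
\mathcal L_f\hat v&\ge\kappa\, r^2&&\text{on }K.
\end{aligned}\tag{8}
$$

*Proof.* We first construct a smooth $V(\xi)$ with

$$V\ge P^*\ \text{ on }X_0,\qquad G(t,\xi)-V(\xi)\ge\kappa\operatorname{dist}((t,\xi),S)^2\ \text{ on }[0,T]\times B.\tag{9}$$

Both conditions are preserved by convex combinations. By a finite partition of unity, it suffices to meet them for $\xi$ near each point of $B$.

Consider $\xi_j$ first. By coherence, $\nabla_\xi G(t^*,\xi_j)=\lambda_j(0)$ for every $t^*$ with $(t^*,\xi_j)\in S$. The multipliers $\mu_i$ of the active constraints of $X_0$ are therefore independent of $t^*$. For large $N$, take

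$$V=P^*+\sum_{\text{active}}\big(\mu_ig_i^0-N(g_i^0)^2\big).$$

The first condition in (9) holds near $\xi_j$. The second holds near each $(t^*,\xi_j)\in S$ by (3) applied to $G$. If $t^*\in\{0,T\}$, the term for $\tau$ in (3) is locally nonnegative on $[0,T]$ and can be dropped. At all other times, $G(t,\xi_j)>P^*=V(\xi_j)$. Compactness of $[0,T]$ now gives (9) for $\xi$ near $\xi_j$.

Near any other point of $X_0$, take $V=P^*$. Near a point $\xi\in B\setminus X_0$, take a constant below $\min_tG(t,\xi)$. This proves (9). It follows from (9) that $V(\xi_j)=P^*$ and $\nabla V(\xi_j)=\lambda_j(0)$.

Put $\omega_0(\xi)=\prod_j|\xi-\xi_j|^2$. For $\theta>0$, define

$$\hat v(t,\phi_t(\xi))=V(\xi)+\theta(1+t)\,\omega_0(\xi)-\Lambda\Pi(t,\xi).$$

Then (7) holds, because $\lambda_j(t)=\partial\phi_t(\xi_j)^{-\top}\lambda_j(0)$. On $X_0$ we have $\hat v(0,\cdot)-P^*\ge\theta\omega_0$. At a point $(t,\phi_t(\xi))\in K$, the cutoff equals $1$ and $\chi=0$, so

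$$\mathcal L_f\hat v=\theta\omega_0(\xi),\qquad w-\hat v=G-V-\theta(1+t)\,\omega_0(\xi).$$

On $[0,T]\times B$, we have $\omega_0(\xi)\le C\operatorname{dist}((t,\xi),S)^2$, and the map $(t,\xi)\mapsto(t,\phi_t(\xi))$ is bi-Lipschitz. Hence (8) holds for small $\theta$. ∎

**Theorem 4.2.** *There are $w\in\mathbb R[x]$ and $v\in\mathcal R$ such that*

$$v(0,\cdot)-P^*\in\Sigma[X_0],\qquad c-w\in\Sigma[X\times X_u],\qquad w-v\in\mathcal Q,\qquad\mathcal L_fv\in\mathcal Q.$$

*Proof.* Take $w$ from Lemma 4.1. The Chinese remainder theorem gives $e_j\in\mathcal R$ with $e_j\equiv\delta_{ij}\pmod{I_i^2}$. Let $q$ be a polynomial within $\delta$ of $\hat v$ in $C^4([0,T]\times B)$, and set

$$v=q-\sum_je_j\Big[q(t,x_j(t))-P^*+\big(\nabla_xq(t,x_j(t))-\lambda_j(t)\big)\cdot\big(x-x_j(t)\big)\Big].$$

Then $v\in\mathcal R$ satisfies (7), and $u=v-\hat v$ has $C^3$ norm $O(\delta)$.

Both $u$ and $\nabla_xu$ vanish along the closest trajectories. So do $\mathcal L_fu$ and

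$$\nabla_x\mathcal L_fu=\mathcal L_f\nabla_xu+(\partial_xf)^\top\nabla_xu.$$

Taylor's theorem gives $|u|+|\mathcal L_fu|\le C\delta r^2$ on $[0,T]\times B$. Since $r\le C\operatorname{dist}(\cdot,\hat S)$, the function $v$ also satisfies (8) when $\delta$ is small. Theorem 4.1(2) gives $\mathcal L_fv\in\mathcal Q$.

The zeros of $v(0,\cdot)-P^*$ in $X_0$ are the $\xi_j$, where its gradient is $\lambda_j(0)=\nabla_\xi F$. They are nondegenerate by A4 and (8), so F5 applies.

The zeros of $w-v$ in $K$ are the points of $\hat S$. There $\nabla_x(w-v)=0$, and $\mathcal L_fv=0$ gives

$$\partial_t(w-v)=f\cdot\lambda_j(t^*)=\partial_tF.$$

These zeros are also nondegenerate by A4 and (8). Theorem 4.1(1) gives $w-v\in\mathcal Q$. ∎

**Remark 2.** Theorem 4.2 is a counterpart of finite convergence for dynamics. It says that $P^*$ is the attained value of a single time-varying SDP, whose Gram matrices have fixed size and are analytic in $t$.

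## 5 Finite-Dimensional Programs

### 5.1 Truncation in Time

**Lemma 5.1.** *For each $m$ there are $k$ and $C$, independent of $d$, with the following property. Every polynomial $e$ with $\deg_xe\le m$ and $\deg_te\le2d$ satisfies $e+C\|e\|_1\in\Sigma_{k,d}$.*

*Proof.* By F2, there are $A>0$ and $k\ge m$ with $A-x^{2\alpha}\in\Sigma_k[X]$ for all $|\alpha|\le m$. Since $\mathsf T_{a+b}=2\mathsf T_a\mathsf T_b-\mathsf T_{|a-b|}\mathsf T_0$, it suffices to treat $\pm\mathsf T_a\mathsf T_bx^\alpha$ with $a,b\le d$. We have

$$1+A\pm2\mathsf T_a\mathsf T_bx^\alpha=(\mathsf T_a\pm\mathsf T_bx^\alpha)^2+(1-\mathsf T_a^2)+A(1-\mathsf T_b^2)+\mathsf T_b^2(A-x^{2\alpha}).$$

Each $1-\mathsf T_a^2$ is $\tau$ times a square, so the right side lies in $\Sigma_{k,d}$. ∎

With $a=b=0$, the same proof handles polynomials in $x$ alone on $X_0$.

**Lemma 5.2.** *For each $p\in\mathcal Q$ there is a $k$ such that, for every $1<\rho<\rho_*$, there are $p_d\in\Sigma_{k,d}$ with $\|p-p_d\|_1=O(\rho^{-2d})$.*

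*Proof.* Fix a representation of $p$ in $\mathcal Q$. Let $\mathbf m(x)$ list the monomials in $x$ that occur in its factors $q$. This vector does not depend on $\rho$.

Choose $\rho<\rho'<\rho_*$. A nonzero weight $a$ in the representation has finitely many zeros in $E_{\rho'}$, and they are symmetric under conjugation. Thus $a=\pi h^2$ on $E_{\rho'}$, where $\pi$ is a real polynomial and $h$ is holomorphic, zero-free and real at real points. Since $\pi\ge0$ on $[0,T]$, F4 gives

$$p=\sum_{g\in\{1,\tau,g_i^X\}}g\,\mathbf m^\top\Gamma_g(t)\,\mathbf m,$$

where each $\Gamma_g$ is holomorphic on $E_{\rho'}$ and positive semidefinite at its real points.

Write one such matrix as $\Gamma=\sum_j\Gamma^{(j)}\mathsf T_j$, and put $A=\sum_j\|\Gamma^{(j)}\|\rho^j<\infty$. Let $\ell=d-1$, and let $\bar\Gamma$ be the truncation of $\Gamma$ at degree $2\ell$. For real $t$, define $R\ge1$ by $t\in\partial E_R$, with $R=1$ on $[0,T]$. Then

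$$|\mathsf T_j(t)|\le R^j,\qquad R^{2\ell}\le4(1+\mathsf T_\ell(t)^2).$$

If $R\le\rho$, then $\Gamma(t)\succeq0$ and $\|\Gamma(t)-\bar\Gamma(t)\|\le A(R/\rho)^{2\ell}$. If $R\ge\rho$, then $\|\bar\Gamma(t)\|\le A(R/\rho)^{2\ell}$. Together these cases give

$$\bar\Gamma+4A\rho^{-2\ell}(1+\mathsf T_\ell^2)\,\mathrm{Id}\succeq0\qquad\text{on all of }\mathbb R.$$

By F3, this matrix equals $H^\top H$ with $\deg H\le\ell$. Substituting these matrices for the $\Gamma_g$ gives $p_d$. ∎

*Proof of Theorem 3.1(1).* Take $v,w$ from Theorem 4.2. Let $v_d$ be the Chebyshev truncation of $v$ at time degree $2d-\deg f$. The coefficients of $v$ are $O(\rho'^{-j})$ for some $\rho'>\rho$, so

$$\|v-v_d\|_1+\|\mathcal L_f(v-v_d)\|_1=O(\rho^{-2d}).$$

Apply Lemma 5.2 to $w-v$ and $\mathcal L_fv$. The resulting approximants differ from $w-v_d$ and $\mathcal L_fv_d$ by polynomials of bounded state degree, time degree at most $2d$, and norm $O(\rho^{-2d})$. Lemma 5.1 absorbs these differences, and also $v_d(0,\cdot)-v(0,\cdot)$. We obtain $k$, independent of $\rho$ and $d$, and $0\le\epsilon=O(\rho^{-2d})$ with

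$$v_d(0,\cdot)-P^*+\epsilon\in\Sigma_k[X_0],\qquad w-v_d+\epsilon\in\Sigma_{k,d},\qquad\mathcal L_fv_d+\epsilon\in\Sigma_{k,d}.$$

Enlarge $k$ to cover the state degrees of $v$ and $w$ and the certificate for $c-w$. As in [2], shift by an affine function of time. The triple

$$\gamma=P^*-(2+T)\epsilon,\qquad v_d-\epsilon(1+T-t),\qquad w$$

is feasible for (4). The bound for $\gamma_d$ follows from $\gamma_{k+d+1}\ge\gamma_{k,d}$. ∎

### 5.2 Matrix Sizes

**Table 1.** Largest Gram matrix for each constraint.

| Constraint | $v(0,\cdot)-\gamma$ | $c-w$ | $w-v$ | $\mathcal L_fv$ |
|---|---|---|---|---|
| Program of [1] | $\binom{n+d}{d}$ | $\binom{2n+d}{d}$ | $\binom{n+1+d}{d}$ | $\binom{n+1+\tilde d}{\tilde d}$ |
| Program (4) | $\binom{n+k}{k}$ | $\binom{2n+k}{k}$ | $(d+1)\binom{n+k}{k}$ | $(d+1)\binom{n+k}{k}$ |

On a fixed coherent instance, program (4) reaches accuracy $\epsilon$ with a fixed number of blocks of size $O(\log(1/\epsilon))$. Its transport block does not depend on $\epsilon$.

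**Remark 3.** Program (4) does not use the closest trajectories, which enter only the analysis. The value of $k$ need not be known either. The choice $k=\lceil\log d\rceil$ gives the same asymptotic rate with blocks of size $O(d\log^nd)$.

**Remark 4.** If $f$ is affine in $x$, then $\rho_*=\infty$, and convergence is faster than every geometric sequence.

## 6 Lower Bounds

The next lemma is a quantitative form of the classical relation between costates and gradients of value functions. It uses only the pointwise inequalities (2), so its consequences hold for any choice of positivity certificate.

**Lemma 6.1.** *Assume A1, A3 and A4. Fix a closest approach $(t^*,\xi^*,y^*)$ with trajectory $x^*$ and costate $\lambda$. Let polynomials $v,w$ satisfy (2) with $\gamma=P^*-\epsilon$, where $0<\epsilon\le1$, and let $m\ge\max(1,\deg_xv)$. Then*

$$|\nabla_xv(t,x^*(t))-\lambda(t)|\le Cm^2\sqrt\epsilon\qquad\forall t\in[0,t^*],$$

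*where $C$ is independent of $v,w,m$ and $\epsilon$.*

*Proof.* All constants below are uniform in $t\in[0,t^*]$. Write $x=x^*(t)+z$. By A3, the solution through $(t,x)$ stays in $X$ on $[0,T]$ when $|z|$ is small. Following it forward to $t^*$ and using (2) gives

$$v(t,x)\le c\big(\phi_{t^*}(\phi_t^{-1}(x)),y^*\big)\le P^*+\lambda(t)\cdot z+C|z|^2.\tag{10}$$

If also $x\in\phi_t(X_0)$, following it backward gives $v(t,x)\ge P^*-\epsilon$.

The active gradients at $\xi^*$ are independent. Hence there is a full-dimensional simplex $\Delta$ with vertex $0$ on which $\nabla g_i^0(\xi^*)\cdot u\ge\kappa|u|$ for all active $i$. After shrinking $\Delta$, Taylor's theorem gives

$$\Delta_t:=x^*(t)+\partial\phi_t(\xi^*)\Delta\subset\phi_t(X_0).$$

The two bounds above show that $|v(t,\cdot)|\le C$ on $\Delta_t$.

Markov's inequality [17] states that $\sup|\nabla q|\le(4m^2/W)\sup|q|$ on a convex body of minimal width $W$, for polynomials $q$ of degree at most $m$. Iterating it on $\Delta_t$ bounds each $l$-th directional derivative of $v(t,\cdot)$ at $x^*(t)$ by $C(Cm^2)^l$. The first-order Taylor remainder is thus at most $Cm^4|z|^2$ for $|z|\le m^{-2}$.

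Combining this with (10) and $v(t,x^*(t))\ge P^*-\epsilon$ gives

$$\big(\nabla_xv(t,x^*(t))-\lambda(t)\big)\cdot z\le\epsilon+Cm^4|z|^2\qquad\text{for }|z|\le\kappa m^{-2}.$$

Take $z$ of length $\kappa m^{-2}\sqrt\epsilon$ in the direction of the difference. ∎

*Proof of Theorem 3.1(2).* Two closest approaches share $\xi^*$ and have different costates $\lambda,\lambda'$. These solve the same linear equation, so $\lambda(0)\ne\lambda'(0)$. Applying Lemma 6.1 to both at $t=0$ gives

$$0<|\lambda(0)-\lambda'(0)|\le Cm^2\sqrt\epsilon.$$

Every feasible point therefore has gap at least $\kappa m^{-4}$. Take $m=2k$ and $m=2d$ respectively. ∎

## 7 Examples

Both examples use $c=|x-y|^2$, $T=1$ and $X=[-4,4]^2$. Boxes are described by one quadratic inequality per coordinate. In this section, subscripts on vectors denote coordinates.

### 7.1 Notched Obstacle

Let $\dot x=(-1,-1)$, $X_0=[2,3]^2$ and $X_u=\{y\in[-2,0]^2\mid|y|^2\ge1\}$. Reachable points satisfy $x_1,x_2\ge1$, so

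$$|x-y|^2=|x|^2+2(x_1|y_1|+x_2|y_2|)+|y|^2\ge5.$$

Equality holds exactly when $t=1$, $\xi=(2,2)$, and $y$ is $(-1,0)$ or $(0,-1)$. Each minimizer has five independent active constraints with positive multipliers, so A1–A4 hold.

The two costates are $(4,2)$ and $(2,4)$. No fixed state degree suffices, although the vector field is constant.

**Remark 5.** Translate $X_0$ by $(\delta,0)$ with small $\delta>0$. The closest approach becomes unique, and the other local minimum exceeds $P^*$ by $2\delta$. The proof of Lemma 6.1 applies to both with $\epsilon+2\delta$ in place of $\epsilon$, uniformly in $\delta$. Any sufficient state degree therefore obeys $k\ge\kappa\delta^{-1/4}$. In particular, $k$ cannot be bounded by the dimension and the degrees of the data alone.

### 7.2 Branching Costate

Consider

$$\dot x_1=-x_1^2,\qquad\dot x_2=\tfrac12x_1x_2,\qquad X_0=[1,2]\times[0,1],\qquad X_u=[-1,0]\times[-2,-1].$$

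The solutions are $x_1=\xi_1/(1+\xi_1t)\ge1/2$ and $x_2=\xi_2\sqrt{1+\xi_1t}\ge0$. Thus $P^*=5/4$, attained only at $t^*=1$, $\xi^*=(1,0)$, $y^*=(0,-1)$. The gradient of $F$ at this vertex is $(-\frac14,\frac14,2\sqrt2,-1,-2)$, so A1–A4 hold. Moreover,

$$x^*(t)=\Big(\frac1{1+t},0\Big),\qquad\lambda_2(t)=\frac{2\sqrt2}{\sqrt{1+t}},\qquad\rho_*=3+2\sqrt2.$$

**Theorem 7.1.** *In this example, for every $k\ge1$ and all large $d$,*

$$P^*-\gamma_{k,d}\ge\kappa_k\,d^{-4k-1}\rho_*^{-4d}.$$

*The original hierarchy satisfies $P^*-\gamma_d=e^{-\Theta(d)}$.*

*Proof.* Let $v$ be feasible with gap at most $\epsilon\le1$ and state degree at most $m$. The function

$$h(s)=\partial_{x_2}v\big(s-1,(1/s,0)\big)/(2\sqrt2)$$

is a Laurent polynomial with exponents between $-m$ and $2d$. By Lemma 6.1,

$$|h(s)-s^{-1/2}|\le Cm^2\sqrt\epsilon\qquad\text{on }[1,2].\tag{11}$$

For program (4), take $m=2k$ and $\beta=2k-\frac12$. The polynomial $s^{2k}h(s)$ has degree below $j=2d+2k+1$, and it approximates $s^\beta$ within $C_k\sqrt\epsilon$. Substitute

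$$s=\frac{3+\cos\theta}2=\frac{\rho_*}4\,\big|1+e^{i\theta}/\rho_*\big|^2.$$

The $j$-th Fourier coefficient of the polynomial is zero. That of $s^\beta$ is

$$\Big(\frac{\rho_*}4\Big)^\beta\rho_*^{-j}\sum_{l\ge0}\binom\beta{j+l}\binom\beta l\rho_*^{-2l}.$$

The ratio $\binom\beta{j+l}/\binom\beta j$ has modulus at most $1$ and tends to $(-1)^l$ as $j\to\infty$. By dominated convergence, the sum is asymptotic to $\binom\beta j(1-\rho_*^{-2})^\beta$. Since $|\binom\beta j|\asymp j^{-\beta-1}$, the first claim follows.

For the original hierarchy, take $m=2d$. The polynomial $\Psi(u)=u^{4d}(u\,h(u^2)-1)$ has degree at most $8d+1$ and satisfies $\Psi(1)+\Psi(-1)=-2$. By (11), $|\Psi|\le C4^dd^2\sqrt\epsilon$ on $[1,\sqrt2]$. Chebyshev's bound on polynomial growth outside an interval gives

$$|\Psi(\pm1)|\le C^{8d+1}\max_{[1,\sqrt2]}|\Psi|.$$

Hence $\epsilon\ge e^{-Cd}$. Theorem 3.1 supplies the upper bound. ∎

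The exponent $2d$ in the fixed-degree bound of Theorem 3.1 therefore cannot be replaced by $(4+\delta)d$ for any $\delta>0$.

## 8 Extensions

### 8.1 Generic Instances

Take $c=|x-y|^2$, and let $f,X,X_0$ and a reference obstacle $Y$ satisfy A1. Suppose that the active gradients are independent at every point of $X_0$ and of $Y$. Suppose also that every trajectory from $X_0$ exists on $[0,T]$ with all $g_i^X>0$.

We place the obstacle affinely and add a drift:

$$X_u=MY+a,\qquad f_b(t,x)=f(t,x-tb)+b.$$

The trajectories of $f_b$ are $x(t\mid\xi)+tb$. The parameter is $\vartheta=(a,b,M)$, with $M$ invertible and $b$ small enough that these trajectories still have all $g_i^X>0$. Then A1–A3 hold.

**Theorem 8.1.** *For almost every $\vartheta$, either $P^*=0$ or the closest approach is unique and nondegenerate. Hence almost every instance of this family converges geometrically at a fixed state degree.*

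*Proof.* Write $u=(t,\xi,\zeta)$ with $\zeta\in Y$. The objective is $F=|e|^2$, where $e=\phi_t(\xi)+tb-M\zeta-a$, and

$$\nabla_\vartheta F=(-2e,\ 2te,\ -2e\zeta^\top).$$

Where $e\ne0$, this vector smoothly determines $e$, then $t$ and $\zeta$, and then $\xi$. Thus $u\mapsto\nabla_\vartheta F$ is an injective immersion there.

The value $P^*(\vartheta)$ is locally Lipschitz, so it is differentiable almost everywhere. At a point of differentiability, every minimizer satisfies $\nabla_\vartheta F=\nabla P^*$. If $P^*>0$, injectivity gives uniqueness.

Fix a subset $A$ of the constraints of $[0,T]\times X_0\times Y$. On the open set where their gradients are independent and $e\ne0$, define

$$\Phi(u,\mu,\vartheta)=\Big(\nabla_uF-\sum_{i\in A}\mu_i\nabla g_i,\ (g_i)_{i\in A}\Big).$$

The matrix $\partial_\vartheta\nabla_uF$ is surjective by the immersion property. Hence $\Phi$ and each map $(\Phi,\mu_i)$ are submersions. By parametric transversality, for almost every $\vartheta$, zero is a regular value of all these finitely many maps as functions of $(u,\mu)$.

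The map $(\Phi,\mu_i)$ has more components than variables, so it has no zeros. Thus no active multiplier vanishes. Regularity of $\Phi$ makes the Hessian of the Lagrangian nonsingular on the tangent space. At a minimizer, the multipliers are nonnegative and this Hessian is positive semidefinite. The minimizer is therefore nondegenerate.

If $P^*>0$, Theorem 3.1 applies. If $P^*=0$, the certificate $v=w=0$ is exact at $k=1$. ∎

### 8.2 Peak Estimation

Minimizing a polynomial $p(x)$ along trajectories is the case $X_u=X$ and $c=p(x)+|x-y|^2$ of (1). This cost satisfies A2. Under A3, assumption A4 says that the minimizers of $p(x(t\mid\xi))$ are nondegenerate.

For $2k\ge\max(2,\deg p)$, one may fix $w=p$ in (4) without loss. Indeed, setting $y=x$ in the certificate for $c-w$ gives $p-w\in\Sigma_k[X]$. The same holds for total degrees. Theorem 3.1 therefore also applies to the finite-horizon auxiliary function bounds of [2] on a compact state set.

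## 9 Conclusion

For nondegenerate distance problems, the state degree can be fixed exactly when every closest trajectory has a single costate. The transport block is then needed at only one finite order, and the remaining error decays geometrically in the time degree. When the condition fails, the error of every polynomial certificate is bounded below by a fixed power of its state degree.

The proof does not give an effective value of $k$, and it does not cover equality constraints or uncertain inputs. Future work includes these cases and the factor of two between the exponents in Theorems 3.1 and 7.1.

## Appendix A Proof of Theorem 4.1

The idea of applying a matrix Positivstellensatz to a second-order Taylor remainder appears in Helton and Nie [18]. The multipliers used in the final step are those of Schweighofer [19].

**Lemma A.1.** *Let $p=b^\top Mb$, where $b$ is a vector and $M$ is a symmetric matrix over $\mathcal R$. Suppose that $p>0$ on $K\cap\{b\ne0\}$ and $M\succ0$ on $K\cap\{b=0\}$. Then $p\in\mathcal Q$.*

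*Proof.* The matrix $M_N=M+N(|b|^2\mathrm{Id}-bb^\top)$ also satisfies $b^\top M_Nb=p$. By F1, each point of $K$ has an $N$ with $M_N\succ0$. Since $M_N$ increases with $N$ and $K$ is compact, one $N$ works everywhere. We may thus assume $M\succ0$ on $K$.

For any $\delta>0$, Weierstrass approximation of the coefficients gives

$$M=\bar M+\delta\sum_\alpha M_\alpha(t)x^\alpha.$$

Here $\bar M$ is a symmetric polynomial matrix, and the entries of $M_\alpha$ lie in $\mathcal A$ and have modulus at most $1$ on $[0,T]$. The finite index set does not depend on $\delta$.

Choose $A$ with $A-x^{2\alpha}\in\Sigma[X]$ for all these $\alpha$. For the $(i,j)$ entry $a$ of $M_\alpha$,

$$b_i^2+Ab_j^2+2ax^\alpha b_ib_j=(ab_i+x^\alpha b_j)^2+(1-a^2)b_i^2+(A-x^{2\alpha})b_j^2\in\mathcal Q.$$

Summing over $i,j,\alpha$ gives $p-b^\top(\bar M-C\delta\,\mathrm{Id})b\in\mathcal Q$, with $C$ independent of $\delta$. For small $\delta$, the matrix $\bar M-C\delta\,\mathrm{Id}$ is positive definite on $K$. The set $K$ is Archimedean because $T^2-t^2=(T-t)^2+2\tau$. F2 completes the proof. ∎

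**Lemma A.2.** *Let $z_1,\dots,z_L$ be vectors over $\mathcal R$ whose entries generate pairwise comaximal ideals $\mathfrak a_j$. Put $Z_j=K\cap\{z_j=0\}$ and $Z=\bigcup_jZ_j$. Suppose that $p>0$ on $K\setminus Z$. Suppose also that, for each $j$, we have $p=z_j^\top M_jz_j$ with $M_j$ symmetric over $\mathcal R$ and positive definite on $Z_j$. Then $p\in\mathcal Q$.*

*Proof.* Let the vector $\beta$ list generators of $\mathfrak a=\prod_j\mathfrak a_j$. Its zero set in $K$ is $Z$. Write $|\beta|^2=z_j^\top N_jz_j$ with $N_j$ symmetric, and choose $\theta>0$ such that $M_j-\theta N_j\succ0$ on $Z_j$ for all $j$.

Choose $e_j\equiv\delta_{ij}\pmod{\mathfrak a_i^3}$, and put

$$\tilde M_j=e_j(M_j-\theta N_j)+(1-e_j)\,\mathrm{Id}.$$

Each $\tilde M_j$ is positive definite on all of $Z$. The remainder

$$p-\theta|\beta|^2-\sum_j(e_jz_j)^\top\tilde M_j(e_jz_j)$$

lies in $\bigcap_j\mathfrak a_j^3=\mathfrak a^3$. It therefore equals $\beta^\top N_0\beta$ for a symmetric $N_0$ with entries in $\mathfrak a$, and $N_0$ vanishes on $Z$. Apply Lemma A.1 with

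$$b=(e_1z_1,\dots,e_Lz_L,\beta),\qquad M=\operatorname{diag}(\tilde M_1,\dots,\tilde M_L,\ \theta\,\mathrm{Id}+N_0).\qquad∎$$

*Proof of Theorem 4.1(2).* The closest trajectories lie in the interior of $X$. Along each of them, the hypotheses force $\nabla_xp=0$ and $\nabla_x^2p\succ0$. Expanding $p$ in powers of $z_j=x-x_j(t)$ gives $p=z_j^\top M_jz_j$, with $M_j=\frac12\nabla_x^2p$ on the trajectory. The ideals $I_j$ are pairwise comaximal, so Lemma A.2 applies. ∎

*Proof of Theorem 4.1(1).* If $p$ has no zeros in $K$, use Lemma A.1 with $b=1$. Otherwise it has finitely many zeros $u_1,\dots,u_L$.

Let $g_i$ run over the constraints of $K$, including $\tau$, and let $\bar g>0$ bound all of them on $K$. Let $\mu_{ij}$ be the multiplier of $g_i$ at $u_j$, with $\mu_{ij}=0$ if $g_i$ is inactive there. Choose polynomials $s_i$ with $s_i(u_j)=\sqrt{\mu_{ij}}$ and $\nabla s_i(u_j)=0$. Define

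$$p_N=p-\sum_is_i^2\,(1-g_i/\bar g)^{2N}g_i.$$

Then $p-p_N\in\mathcal Q$. At $u_j$, the function $p_N$ agrees to second order with

$$p-\sum_i\mu_{ij}g_i+\frac{2N}{\bar g}\sum_i\mu_{ij}g_i^2.$$

By (3), there is an $N_0$ such that, for $N\ge N_0$, the function $p_N$ has zero value, zero gradient and positive definite Hessian at every $u_j$. In particular, $p_{N_0}>0$ on a punctured neighborhood of these points. On $K$, the sequence $p_N$ increases and converges uniformly to $p$. For large $N$, we therefore have $p_N>0$ on $K\setminus\{u_1,\dots,u_L\}$.

Put $z_j=(t,x)-u_j$, and let $t_j$ be the time coordinate of $u_j$. Taylor expansion in $x$ and division by $t-t_j$ in $\mathcal A$ give $p_N=z_j^\top M_jz_j$, with $M_j(u_j)=\frac12\nabla^2p_N(u_j)\succ0$. The ideals of distinct points are comaximal. Lemma A.2 gives $p_N\in\mathcal Q$, and hence $p\in\mathcal Q$. ∎

## References

[1] J. Miller and M. Sznaier, "Bounding the distance to unsafe sets with convex optimization," arXiv:2110.14047.

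[2] G. Fantuzzi and D. Goluskin, "Bounding extreme events in nonlinear dynamics using convex optimization," *SIAM J. Appl. Dyn. Syst.*, vol. 19, 2020.

[3] M. Korda, D. Henrion, and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," *Systems Control Lett.*, vol. 100, 2017.

[4] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436.

[5] D. Henrion, A. Ibrahim, and V. Magron, "Exact positivity certificates for polynomials over D-finite functions," arXiv:2612.38880.

[6] M. Marshall, "Representations of non-negative polynomials, degree bounds and applications to optimization," *Canad. J. Math.*, vol. 61, 2009.

[7] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Math. Program.*, vol. 146, 2014.

[8] F. Bach and A. Rudi, "Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials," *SIAM J. Optim.*, vol. 33, 2023.

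[9] S. Burgdorf, C. Scheiderer, and M. Schweighofer, "Pure states, nonnegative polynomials and sums of squares," *Comment. Math. Helv.*, vol. 87, 2012.

[10] M. M. Tobenkin, I. R. Manchester, and R. Tedrake, "Invariant funnels around trajectories using sum-of-squares programming," *IFAC World Congress*, 2011.

[11] A. A. Ahmadi and B. El Khadir, "Time-varying semidefinite programs," arXiv:1808.03994.

[12] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs," *Math. Program.*, vol. 107, 2006.

[13] M. D. Choi, T. Y. Lam, and B. Reznick, "Real zeros of positive semidefinite forms I," *Math. Z.*, vol. 171, 1980.

[14] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[15] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[16] A. V. Fiacco, "Sensitivity analysis for nonlinear programming using penalty methods," *Math. Program.*, vol. 10, 1976.

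[17] D. R. Wilhelmsen, "A Markov inequality in several dimensions," *J. Approx. Theory*, vol. 11, 1974.

[18] J. W. Helton and J. Nie, "Semidefinite representation of convex sets," *Math. Program.*, vol. 122, 2010.

[19] M. Schweighofer, "Optimization of polynomials on compact semialgebraic sets," *SIAM J. Optim.*, vol. 15, 2005.
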